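# On the Two-Trace Hyperproperties Definable in Synchronous TeamLTL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which first-order hyperproperties can be expressed in linear temporal logic with synchronous team semantics (TeamLTL) and in its extension TeamLTL(∼) by Boolean negation. We prove a Kamp-type theorem for 2-coherent hyperproperties, which are those that can be checked on two traces at a time. Among these, TeamLTL(∼) defines exactly the first-order properties that satisfy an aperiodicity condition on unordered pairs of traces. We then show that no decidable criterion exists. For every logic between TeamLTL and TeamLTL(∼), it is undecidable whether a given HyperLTL safety sentence with two universal quantifiers is expressible in the logic. For TeamLTL(∼) and universal HyperLTL sentences the problem is $\Sigma^0_1$-complete. When a translation exists, its length has no computable bound.

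## 1 Introduction

The expressive power of linear temporal logic (LTL) is described by two classical results. By Kamp's theorem, LTL defines exactly the first-order properties of traces [8, 9]. By Schützenberger's theorem and its extension to infinite words, these are the aperiodic ω-regular properties, so one can decide whether an ω-regular specification can be written in LTL [5, 16].

Many security requirements compare several executions of a system. They are properties of sets of traces, or hyperproperties [4]. HyperLTL expresses them by quantifying over named traces [3]. Basic examples such as noninterference and observational determinism need just two universal quantifiers. Finkbeiner and Zimmermann matched HyperLTL with a fragment of $\mathrm{FO}(\le,E)$, first-order logic with the equal-level predicate [7].

Team semantics needs no trace variables. Krebs et al. evaluate an LTL formula on a whole set of traces, called a team, and let disjunction split the team [13]. Their synchronous logic TeamLTL is incomparable with HyperLTL. Its extension TeamLTL(∼) by Boolean negation has a satisfiability problem equivalent to third-order arithmetic [14].

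For these synchronous logics the known translations lead out of team logic. Kontinen and Sandström embed TeamLTL(∼) into three-variable first-order team logic, and hence into second-order logic [11]. Virtema et al. embed its $k$-coherent fragment into universal HyperLTL, and they ask for a version of Kamp's theorem for TeamLTL(∼) and for one of its downward closed fragments [19]. Exact correspondences are known for fragments of the asynchronous logic, where they involve one-variable HyperLTL [12].

This article concerns the opposite direction: when can a first-order hyperproperty be written in synchronous team logic? The obstacle is that a team formula cannot follow a particular trace through time while comparing it with another. On two traces it sees only their *shadow*, the sequence of unordered pairs of LTL types of their suffixes.

In Section 3 we prove that a 2-coherent hyperproperty is definable in TeamLTL(∼) if and only if it is definable in $\mathrm{FO}(\le,E)$ and invariant under pumping of shadows (Theorem 1). This answers the question of [19] for the 2-coherent fragment of TeamLTL(∼).

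In Sections 4 and 5 we prove our main result (Theorem 2). From an instance of the halting problem we compute a safety sentence $\forall\pi\forall\pi'\alpha$. If the machine halts, the sentence is expressible in plain TeamLTL. Otherwise it is not expressible even in TeamLTL(∼), and even over finite Kripke structures. Expressibility is therefore undecidable for all intermediate logics at once, although satisfiability and equivalence of universal HyperLTL sentences are decidable [6].

The reduction passes through a colouring problem. Barceló, Figueira and Morvan identified separation of automatic relations by recognisable relations with regular colourability of automatic graphs [1], and recently proved both problems undecidable [2]. Section 4 proves a statement of the same kind. We need a closed relation on infinite words and colours that are first-order definable and shift invariant, so we give a direct construction.

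## 2 Preliminaries

Let AP be a finite non-empty set of propositions and $\Sigma=2^{\mathrm{AP}}$. A *trace* is a word $t\in\Sigma^\omega$, and $t[i,\infty)$ is its suffix from position $i$. A *team* is a set $T$ of traces, and $T[i,\infty)=\{t[i,\infty)\mid t\in T\}$. Formulas of TeamLTL are LTL formulas in negation normal form:
$$\varphi::=p\mid\neg p\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid X\varphi\mid G\varphi\mid\varphi U\varphi .$$
TeamLTL(∼) also allows ${\sim}\varphi$. Adding the operators $F$ and $R$ would not affect our results.

**Definition 1 (Synchronous team semantics).**

- $T\models p$ iff $p\in t(0)$ for all $t\in T$, and $T\models\neg p$ iff $p\notin t(0)$ for all $t\in T$.
- $T\models\varphi\wedge\psi$ iff $T\models\varphi$ and $T\models\psi$.
- $T\models\varphi\vee\psi$ iff $T=T_1\cup T_2$ for some $T_1\models\varphi$ and $T_2\models\psi$.
- $T\models X\varphi$ iff $T[1,\infty)\models\varphi$.
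- $T\models G\varphi$ iff $T[i,\infty)\models\varphi$ for all $i$.
- $T\models\varphi U\psi$ iff there is $i$ with $T[i,\infty)\models\psi$ and $T[j,\infty)\models\varphi$ for all $j<i$.
- $T\models{\sim}\varphi$ iff $T\not\models\varphi$.

A formula without ∼ holds in the empty team, is preserved under subteams (*downward closure*), and has its classical meaning on singletons [13]. Put $\top=p\vee\neg p$ and $\bot=p\wedge\neg p$. For an LTL formula $\alpha$, the formula
$$\mathrm{some}(\alpha)=\top\vee({\sim}\bot\wedge\alpha)$$
then says that some trace of the team satisfies $\alpha$.

A *hyperproperty* is a set of non-empty teams, and definability always refers to non-empty teams. A team is *small* if it has one or two traces. The next notion comes from [10, 19].

**Definition 2 (Coherence).** A hyperproperty $P$ is *$k$-coherent* if a non-empty team belongs to $P$ exactly when all its non-empty subteams with at most $k$ traces do.

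A *universal HyperLTL sentence* has the form $\forall\pi_1\cdots\forall\pi_k\,\alpha$, where $\alpha$ is an LTL formula over the atoms $p_{\pi_i}$. It holds in $T$ if every tuple in $T^k$, read as a word over $\Sigma^k$, satisfies $\alpha$. Such a sentence defines a $k$-coherent property. It is a *safety sentence* if every tuple violating $\alpha$ has a finite prefix all of whose extensions violate $\alpha$.

As in [7, 11], sentences of $\mathrm{FO}(\le,E)$ are evaluated in the structure $\mathcal M_T$ with domain $T\times\mathbb N$. Here $\le$ orders the positions of each trace, $E$ relates positions with the same time, and each proposition is a unary predicate.

We write $\mathrm{FO}[<]$ for first-order logic on words. Two words are $\equiv_r$-equivalent if they agree on all sentences of quantifier rank at most $r$. We use the following standard facts about a finite alphabet $\Gamma$; see [5, 15, 17].

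- **(F1)** $\mathrm{FO}[<]$ and LTL define the same ω-languages, effectively, and have decidable satisfiability.
- **(F2)** The relation $\equiv_r$ has finite index and is compatible with finite and infinite concatenation. Moreover $y^n\equiv_r y^{n+1}$ for $n\ge2^r$.
- **(F3)** Projections of $\mathrm{FO}[<]$-definable ω-languages are ω-regular. For each ω-regular language there is a congruence of finite index on $\Gamma^+$ such that membership of $w_0w_1\cdots$ depends only on the classes of the $w_i$.
- **(F4)** Given a congruence of finite index, every infinite sequence of non-empty words can be grouped into consecutive products $x,y_1,y_2,\ldots$ such that all $y_i$ lie in one class $L$ with $LL\subseteq L$.
- **(F5)** Let $\approx$ be a congruence of finite index such that, for some $n$, $y^n\approx y^{n+1}$ for all $y$. If $K,L$ are classes and $LL\subseteq L$, then $KL^\omega$ is $\mathrm{FO}[<]$-definable.

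The next three lemmas are routine. The first is the translation underlying the coherence result of [19], and the second uses subteam quantification as in [14]. Their proofs are in the appendix.

**Lemma 1.** *From a TeamLTL(∼) formula $\varphi$ and $k\geq1$ one can compute an LTL formula $\varphi^{(k)}$ over $\Sigma^k$ that holds of $(t_1,\ldots,t_k)$ iff $\{t_1,\ldots,t_k\}\models\varphi$.*

**Lemma 2.** *A $k$-coherent hyperproperty is definable in TeamLTL(∼) iff some TeamLTL(∼) formula agrees with it on all non-empty teams with at most $k$ traces.*

**Lemma 3.** *For a 2-coherent hyperproperty $P$ the following are equivalent: $P$ is definable in $\mathrm{FO}(\le,E)$; the language $\{(u,v)\mid\{u,v\}\in P\}$ over $\Sigma^2$ is $\mathrm{FO}[<]$-definable; $P$ is defined by a HyperLTL sentence $\forall\pi\forall\pi'\alpha$.*

## 3 A Kamp-Type Theorem for 2-Coherent Hyperproperties

In this section we describe what TeamLTL(∼) can observe on a small team, and then characterise the definable 2-coherent properties.

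### 3.1 Shadows

A *basis* is a finite set $\Phi\supseteq\mathrm{AP}$ of classical LTL formulas, written with $\neg,\wedge,X,U$, that is closed under subformulas. The *type* of a trace is $\mathrm{tp}(t)=\{\alpha\in\Phi\mid t\models\alpha\}$. Let $\Gamma$ be the finite alphabet whose letters are the sets of one or two types.

**Definition 3 (Shadow).** The *shadow* of a small team $S$ is the word $\mathrm{sh}_\Phi(S)\in\Gamma^\omega$ whose $i$th letter is $\{\mathrm{tp}(t[i,\infty))\mid t\in S\}$.

**Lemma 4.** *For every TeamLTL(∼) formula $\varphi$ there are a basis $\Phi$ and an $\mathrm{FO}[<]$-sentence $\theta$ such that $S\models\varphi\Leftrightarrow\mathrm{sh}_\Phi(S)\models\theta$ for all small $S$.*

*Proof.* Let $\Phi$ contain $\psi^{(1)}$ for every subformula $\psi$ of $\varphi$. By (F1) it suffices to translate each subformula into LTL over $\Gamma$. A literal is a condition on the first letter of the shadow. The cases of $\wedge$ and ∼ are immediate. So are the temporal cases, since $S[i,\infty)$ is small and has shadow $\mathrm{sh}_\Phi(S)[i,\infty)$.

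Each subteam of $S$ is $S$ itself, a singleton, or empty. Thus $S\models\psi\vee\chi$ iff one of the following holds:

1. $S\models\psi$, and $\chi$ holds in $S$, in $\emptyset$, or in some singleton subteam of $S$;
2. the same with $\psi$ and $\chi$ exchanged;
3. $S=\{u,v\}$, possibly with $u=v$, where $\psi^{(1)}\in\mathrm{tp}(u)$ and $\chi^{(1)}\in\mathrm{tp}(v)$.

Truth in $\emptyset$ is a constant. The conditions on singletons, and condition 3, depend only on the first letter of the shadow. The induction hypothesis covers the rest. ∎

A shadow does not record which past belongs to which future once the two futures have the same type.

**Lemma 5 (Crossing).** *If $\mathrm{tp}(u)=\mathrm{tp}(v)$ and $x,y\in\Sigma^*$ have equal length, then $\mathrm{sh}_\Phi(\{xu,yv\})=\mathrm{sh}_\Phi(\{xv,yu\})$.*

*Proof.* From time $|x|$ on, the two teams have the same sets of suffixes. Since $\Phi$ is closed under subformulas, the type of $t$ is determined by $t(0)$ and the type of $t[1,\infty)$. Hence $\mathrm{tp}(zu)=\mathrm{tp}(zv)$ for every finite word $z$, which settles the earlier positions. ∎

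**Example 1.** Consider the safety sentence
$$\forall\pi\forall\pi'\,\big((p_\pi\wedge\neg p_{\pi'})\to G(q_\pi\to q_{\pi'})\big).$$
Put $u=\emptyset^{m+1}\{q\}^\omega$ and $v=\emptyset^m\{q\}^\omega$. The team $\{\{p\}u,\emptyset v\}$ satisfies the sentence, and $\{\{p\}v,\emptyset u\}$ does not. For any basis, $u$ and $v$ have the same type when $m$ is large. By Lemmas 4 and 5 the sentence is not expressible in TeamLTL(∼).

We also need to know which words are shadows. Write $\tau\to\tau'$ if some trace $t$ has $\mathrm{tp}(t)=\tau$ and $\mathrm{tp}(t[1,\infty))=\tau'$. A *path* is a sequence of types linked by $\to$. A non-empty finite path is *fair* if, for every $\alpha U\beta\in\Phi$, one of its types contains $\beta$ or omits $\alpha U\beta$.

A *lift* of a word $A_0A_1\cdots$ over $\Gamma$ is a pair of paths $(\tau_i),(\tau'_i)$ with $A_i=\{\tau_i,\tau_i'\}$ for all $i$. A finite word is *fair* if it has a lift with both paths fair. A word is *consistent* if each of its factors of length two has a lift.

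**Lemma 6.** *A word in $\Gamma^\omega$ is the shadow of a small team iff it is consistent and has infinitely many disjoint fair factors.*

The proof is in the appendix.

### 3.2 The Characterisation

**Definition 4 (Shadow aperiodicity).** A hyperproperty $P$ is *shadow-aperiodic* if there are a basis $\Phi$ and $n\ge2$ with the following property. Whenever small teams $S,S'$ satisfy
$$\mathrm{sh}_\Phi(S)=x_0y_0^{\,n}x_1y_1^{\,n}\cdots,\qquad \mathrm{sh}_\Phi(S')=x_0y_0^{\,n+1}x_1y_1^{\,n+1}\cdots$$
for some $x_i,y_i\in\Gamma^*$, we have $S\in P\Leftrightarrow S'\in P$.

The words $y_i$ may be empty. In particular, $P$ does not separate small teams with the same shadow.

**Theorem 1.** *For a 2-coherent hyperproperty $P$ the following are equivalent.*

1. *$P$ is definable in TeamLTL(∼).*
2. *There are a basis $\Phi$ and an $\mathrm{FO}[<]$-sentence $\theta$ such that $S\in P\Leftrightarrow\mathrm{sh}_\Phi(S)\models\theta$ for all small $S$.*
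3. *$P$ is definable in $\mathrm{FO}(\le,E)$ and is shadow-aperiodic.*

*Proof.* The implication from 1 to 2 is Lemma 4.

*From 2 to 1.* Write $\theta$ in LTL, using letter tests, $\neg$, $\wedge$, $X$ and $U$. For each type $\tau$, let $\alpha_\tau$ be an LTL formula in negation normal form that defines it. Replace the negations of $\theta$ by ∼, and replace the test for a letter $A$ by
$$\bigwedge_{\tau\in A}\mathrm{some}(\alpha_\tau)\wedge\bigwedge_{\tau\notin A}{\sim}\mathrm{some}(\alpha_\tau).$$
The result agrees with $P$ on small teams, and Lemma 2 applies.

*From 2 to 3.* Each letter of $\mathrm{sh}_\Phi(\{u,v\})$ is first-order definable at the corresponding position of $(u,v)$. So Lemma 3 gives definability in $\mathrm{FO}(\le,E)$. Shadow aperiodicity follows from (F2).

*From 3 to 2.* Fix $\Phi$ and $n$ as in Definition 4. Let $\mathit{Good}$ be the set of shadows of small teams in $P$, and $\mathit{Bad}$ the set of shadows of the other small teams. These sets are disjoint. By Lemma 3 they are projections of first-order languages over $\Sigma^2\times\Gamma$, so they are ω-regular. We must separate them in $\mathrm{FO}[<]$.

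Take a congruence $\simeq$ as in (F3) that works for both languages. Refine it so that equivalent words have the same first letter, the same last letter, and the same factors of length two. Say that $w,w'\in\Gamma^+$ differ by a *step* if
$$w\simeq w'\qquad\text{or}\qquad\{w,w'\}=\{xy^nz,\ xy^{n+1}z\}\text{ for some }x,y,z.$$
Let $\approx$ be the transitive closure of this relation. It is a congruence of finite index, and $y^n\approx y^{n+1}$ for all $y$. Since $n\ge2$, it still preserves first letters, last letters and factors of length two. The choice of $\simeq$ and Definition 4 give:

(∗) Suppose $w,w'$ differ by a step, and $s'$ arises from $s$ by replacing any set of disjoint occurrences of $w$ by $w'$. If $s$ and $s'$ are both shadows, then $s\in\mathit{Good}\Leftrightarrow s'\in\mathit{Good}$.

We claim that if $K,L$ are $\approx$-classes with $LL\subseteq L$, then $KL^\omega$ does not meet both $\mathit{Good}$ and $\mathit{Bad}$.

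Suppose it does. Apply (F4), for $\simeq$, to a factorisation of a word in $KL^\omega\cap\mathit{Good}$. We obtain $xy_1y_2\cdots$, where the $y_i\in L$ lie in one $\simeq$-class closed under products. Absorbing one factor into $x$ if necessary, we may assume $x\in KL$. By Lemma 6, some product $y=y_1\cdots y_m$ contains a fair factor. As $y\simeq y_i$ for all $i$, we have $xy^\omega\in\mathit{Good}$.

In the same way we find $x'y'^{\,\omega}\in\mathit{Bad}$, where $x'\in KL$ and $y'\in L$ contains a fair factor. Thus $x\approx x'$ and $y\approx y'$.

Every word $z_0z_1z_2\cdots$ with $z_0\approx x$ and $z_i\approx y$ for $i\ge1$ has the same factors of length two as $xy^\omega$, and so is consistent. By Lemma 6 it is a shadow provided that infinitely many $z_i$ equal $y$ or $y'$. Now consider the four words
$$x(yy)^\omega,\qquad x(yy')^\omega,\qquad x(y'y')^\omega,\qquad x'(y'y')^\omega.$$
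To pass from the first to the second, apply a chain of steps from $y$ to $y'$ simultaneously to the second factor of every period. To reach the third, do the same to the first factor of every period. To reach the fourth, apply a chain from $x$ to $x'$.

At every stage infinitely many copies of $y$ or $y'$ are left untouched, so every intermediate word is a shadow. By (∗), the last word belongs to $\mathit{Good}$. This contradiction proves the claim.

By (F4), the finitely many sets $KL^\omega$ with $LL\subseteq L$ cover $\Gamma^\omega$. The union of those that meet $\mathit{Good}$ therefore contains $\mathit{Good}$ and avoids $\mathit{Bad}$. It is $\mathrm{FO}[<]$-definable by (F5). ∎

For instance, noninterference in the form "traces that always agree on inputs always agree on outputs" satisfies condition 2 with $\Phi=\mathrm{AP}$. The next example shows that pumping cannot be omitted from condition 3: a first-order property can be determined by shadows and still be undefinable.

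**Example 2.** Let $P$ require the following of all traces $\pi,\pi'$. If $p$ holds on $\pi$ exactly at the even positions and on $\pi'$ exactly at the odd positions, then $p$ holds on $\pi$ at the first position, if any, where the traces disagree on $q$.

This is a universal HyperLTL property. On small teams it is determined by the shadow, for any basis containing formulas for the two patterns of $p$.

Let $t_m$ have $q$ exactly at the positions $\ge m$, and $p$ exactly at the positions congruent to $m$ modulo 2. Then $S_m=\{t_m,t_{m+1}\}$ is in $P$ iff $m$ is even. For any basis, (F2) gives $m_0$ such that $\mathrm{tp}(t_m)=\mathrm{tp}(t_{m+2})$ for $m\ge m_0$. Since $S_{m+1}[1,\infty)=S_m$, there is a single letter $A$ with
$$\mathrm{sh}_\Phi(S_m)=A^{m-m_0}\,\mathrm{sh}_\Phi(S_{m_0})\qquad(m\ge m_0).$$
So $P$ is not shadow-aperiodic.

## 4 First-Order Colourings of a Local Relation

Lemma 5 suggests that a team formula can check an asymmetric relation between two traces only if their types tell them apart. In this section we construct a relation for which the existence of such types depends on whether a computation halts.

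Fix a deterministic Turing machine $M$ whose halting set is $\Sigma^0_1$-complete. Its tape is infinite to the right, and its head never leaves the tape. A *cell* is a tape symbol, possibly paired with a state. Let $\Delta$ consist of the cells, two end markers $\triangleright,\triangleleft$, and a filler $\#$.

Given an input $w$, let $B_j$ be the configuration after $j$ steps, written as $\triangleright$, then $|w|+j+2$ cells, then $\triangleleft$. There is a function $\delta\colon\Delta^3\to\Delta$, independent of $w$, that updates each cell from that cell and its two neighbours. The word $B_{j+1}$ results from $B_j$ by updating the cells and inserting a blank cell before $\triangleleft$.

Call a pair $(d_0d_1d_2,\,e_0e_1e_2)\in\Delta^3\times\Delta^3$ *legal* if:

- $d_0$ does not contain a halting state;
- if $d_0=\triangleright$, then $e_0=\triangleright$;
- if $d_0=\triangleleft$, then $e_0$ is the blank cell and $e_1=\triangleleft$;
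- if $d_1$ is a cell, then $e_1=\delta(d_0d_1d_2)$.

Suppose all aligned windows of length three in two words are legal from position $i$ on. If $B_j$ occurs at $i$ in the first word, then $B_j$ is not halting and $B_{j+1}$ occurs at $i$ in the second. Fillers in the first word impose no condition of their own.

Let $\Lambda=\Delta\times\mathbb Z_3$. The two components of a letter are its *symbol* and its *stamp*. Legality and occurrences of $B_j$ refer to the symbols.

**Definition 5.** The set $\Omega\subseteq\Lambda^\omega$ consists of the words in which every finite maximal interval of constant stamp contains an occurrence of $B_0$.

The relation $\mathcal R\subseteq\Lambda^\omega\times\Lambda^\omega$ contains $(u,v)$ iff, for every $i$ with $u(i)\ne v(i)$:

1. at both $i$ and $i+1$, the stamp of $v$ is the stamp of $u$ plus one;
2. the windows of $u$ and $v$ at positions $i,i+1,i+2$ form a legal pair.

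Both $\Omega$ and $\mathcal R$ are topologically closed and $\mathrm{FO}[<]$-definable, effectively in $w$. The relation $\mathcal R$ is specified by a finite set $\mathcal F\subseteq\Lambda^3\times\Lambda^3$ of forbidden pairs of aligned windows, and it is reflexive.

If $(u,v)\in\mathcal R$ and $u\neq v$, condition 1 propagates the first difference. Both conditions then hold at every position from that difference on. In particular $(v,u)\notin\mathcal R$.

**Lemma 7.** *If $M$ halts on $w$, there is a map $\kappa$ from $\Lambda^\omega$ to a finite set of colours such that:*

1. *each colour class is $\mathrm{FO}[<]$-definable;*
2. *$\kappa(u)=\kappa(u[1,\infty))$ for all $u$;*
3. *if $u,v\in\Omega$, $(u,v)\in\mathcal R$ and $\kappa(u)=\kappa(v)$, then $u=v$.*

*Proof.* Let $B_m$ be the halting configuration. Put $\kappa(u)=(Z(u),J(u))$, where $Z(u)$ is the set of stamps occurring infinitely often in $u$, and $J(u)$ is the set of $j\le m$ such that $B_j$ occurs infinitely often in $u$. Claims 1 and 2 are clear.

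Suppose that $u\ne v$ satisfy the hypotheses of claim 3. Then $Z(u)=Z(v)=Z(u)+1$, so $Z(v)=\mathbb Z_3$. Thus the stamp of $v$ changes infinitely often, and $v\in\Omega$ gives $0\in J(v)$.

All windows are legal from some point on. Hence $j\in J(u)$ implies $j<m$ and $j+1\in J(v)$. As $J(u)=J(v)$, induction gives $m\in J(u)$, a contradiction. ∎

**Lemma 8.** *If $M$ does not halt on $w$, then for every $r$ there are distinct ultimately periodic words $u,v\in\Omega$ with $(u,v)\in\mathcal R$ and $u\equiv_r v$.*

*Proof.* A *row of height $j$* is a word with constant stamp $j\bmod3$ whose symbols spell
$$\#^{\ell_{j+1}}B_j\,\#^{\ell_j}B_{j-1}\cdots\#^{\ell_1}B_0\,\#^{\ell_0},$$
where every $\ell_i\ge2^r$. By (F2), all rows of height $j$ lie in one $\equiv_r$-class $g_j$. Every infinite concatenation of rows belongs to $\Omega$.

Let $x_j$ be the row of height $j$ in which every gap has length $2^{r+1}+|B_0|+1$. Form $x'_j$ from it by replacing each factor $B_i\#$ by $B_{i+1}$, overwriting the middle of the last gap with $B_0$, and increasing all stamps by one. Then $x'_j$ is a row of height $j+1$ and $|x'_j|=|x_j|$. For every sequence of indices, the pair
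$$(x_{j_0}x_{j_1}\cdots,\ \ x'_{j_0}x'_{j_1}\cdots)\tag{1}$$
satisfies both conditions of Definition 5 at every position.

Choose $k<l$ with $g_k=g_l$. Let $H$ be the finite semigroup generated by
$$\{g_k,\ldots,g_{l-1}\}=\{g_{k+1},\ldots,g_l\},$$
and let $I$ be its least two-sided ideal. Some product of words $x_j$ with $k\le j<l$ has its class in $I$, and so does some product of words $x'_j$ with $k\le j<l$. Concatenating the two index sequences gives words
$$x=x_{j_1}\cdots x_{j_m},\qquad x'=x'_{j_1}\cdots x'_{j_m}$$
whose classes both lie in $I$.

We recall why $efe=e$ for all $e\in I$ and $f\in H\cup\{1\}$. By minimality, $e=s\,efe\,s'$ for some $s,s'\in H\cup\{1\}$. Iterating this equation in two ways gives, for every $n$,
$$e=s^n\,e\,(fes')^n\qquad\text{and}\qquad e=(sef)^n\,e\,(s')^n.$$
Powers stabilise by (F2), so $e=efes'$ and $e=es'$. Hence $e=efe$.

Consequently $x\equiv_r xx\equiv_r xx'x$ and $x'\equiv_r x'x'\equiv_r x'xx'$. Put $u=x\,x^\omega$ and $v=x\,x'^{\,\omega}$. By (F2),
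$$u\equiv_r(xx'x)^\omega\equiv_r(xx')^\omega=x(x'x)^\omega\equiv_r x(x'xx')^\omega\equiv_r v.$$
The words $u,v$ lie in $\Omega$ and agree on their first $|x|$ letters. After that they form a pair of the form (1). So they are distinct and $(u,v)\in\mathcal R$. ∎

## 5 Undecidability of TeamLTL-Definability

In this section we turn $\mathcal R$ into a hyperproperty. The roles of the two traces are announced at the start and never repeated.

Let $a,b,c$ be new symbols, $\Lambda'=\Lambda\cup\{a,b\}$ and $\mathrm{AP}=\Lambda'\cup\{c\}$. This set does not depend on $w$. Encode $z\in(\Lambda')^\omega$ by the trace
$$\langle z\rangle=\{c\}\{z(0)\}\{c\}\{z(1)\}\cdots.$$
Let $P_w$ consist of all non-empty subsets of the teams
$$\{\langle aau\rangle,\langle bbv\rangle\}\qquad\text{with }u,v\in\Omega\text{ and }(u,v)\in\mathcal R.$$
Since $\mathcal R$ is reflexive, $P_w$ contains $\{\langle aau\rangle\}$ and $\{\langle bbu\rangle\}$ for every $u\in\Omega$.

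If all small subteams of a team are in $P_w$, then its traces have pairwise different labels $aa$ or $bb$, so there are at most two of them. Hence $P_w$ is 2-coherent. The set $\{(t,t')\mid\{t,t'\}\in P_w\}$ is closed and effectively first-order definable. By (F1), we can compute from $w$ a safety sentence $\varphi_w=\forall\pi\forall\pi'\alpha_w$ that defines $P_w$.

**Theorem 2.**

1. *If $M$ halts on $w$, then $\varphi_w$ is equivalent, over all teams, to a TeamLTL formula.*
2. *If $M$ does not halt on $w$, then every TeamLTL(∼) formula disagrees with $\varphi_w$ on some team of two traces that is the trace set of a finite Kripke structure.*

*Proof of 1.* We may not use ∼, so we first simulate Boolean disjunction with the clock $c$. The choice of a time point also represents a Boolean choice in the hardness proofs of [13].

Call a team *coded* if it is non-empty and consists of traces $\langle z\rangle$. For TeamLTL formulas $\psi,\chi$ put
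$$\psi\oplus\chi=c\,U\big((c\wedge X\psi)\vee(\neg c\wedge\chi)\big),\qquad G_2\psi=G\big(\neg c\vee(c\wedge\psi)\big).$$
On a coded team the until can be fulfilled only at time 0 or 1. All traces agree on $c$, so one side of each displayed split must be empty. Therefore, for coded $T$,
$$T\models\psi\oplus\chi\iff T[1,\infty)\models\psi\ \text{ or }\ T[1,\infty)\models\chi,$$
$$T\models G_2\psi\iff T[2i,\infty)\models\psi\text{ for all }i.$$

*The shape of the team.* The formula
$$\mathrm{same}=G_2\bigwedge_{d\in\Lambda'}(d\oplus\neg d)$$
holds in a coded team iff the team is a singleton. Let $\beta_a$ and $\beta_b$ be LTL formulas in negation normal form defining $\{\langle aau\rangle\mid u\in\Omega\}$ and $\{\langle bbv\rangle\mid v\in\Omega\}$. By downward closure, every trace of a team satisfying $\beta_a$ satisfies it classically, and likewise for $\beta_b$. Thus
$$\psi_1=(\beta_a\wedge\mathrm{same})\vee(\beta_b\wedge\mathrm{same})$$
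holds in $T$ iff $T\subseteq\{\langle aau\rangle,\langle bbv\rangle\}$ for some $u,v\in\Omega$.

*Tests on single traces.* Let $K\subseteq(\Lambda')^\omega$ be $\mathrm{FO}[<]$-definable. Relativising quantifiers to the positions without $c$ and applying (F1), we obtain a formula $\alpha_K$ in negation normal form with
$$\langle z\rangle[1,\infty)\models\alpha_K\iff z\notin K.$$
Put $\mathrm{no}(K)=\alpha_K\vee\alpha_K$. A small team is a union of two singletons. Together with downward closure this gives, for small coded $T$,
$$T[1,\infty)\models\mathrm{no}(K)\iff\text{there is no }z\in K\text{ with }\langle z\rangle\in T.$$

*Checking the relation.* Take $\kappa$ from Lemma 7. Let $K_\gamma\subseteq\Lambda^\omega$ be the class of colour $\gamma$. For $f\in\Lambda^3$, let $K_{\gamma,f}$ be the set of words in $K_\gamma$ that begin with $f$. Define
$$\mathrm{check}_{\gamma,\gamma'}=G_2\bigwedge_{(f,g)\in\mathcal F}\big(\mathrm{no}(K_{\gamma,f})\oplus\mathrm{no}(K_{\gamma',g})\big).$$
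We claim that for $u,v\in\Omega$ with $\kappa(u)=\gamma$ and $\kappa(v)=\gamma'$,
$$\{\langle u\rangle,\langle v\rangle\}\models\mathrm{check}_{\gamma,\gamma'}\iff(u,v)\in\mathcal R.\tag{2}$$

Suppose $\gamma\neq\gamma'$. Colours are shift invariant, so at every time only the suffix of $u$ has colour $\gamma$, and only the suffix of $v$ has colour $\gamma'$. The formula then says exactly that $(u,v)$ contains no forbidden pair of windows.

Suppose $\gamma=\gamma'$. The formula now says that all of $(u,u),(u,v),(v,u),(v,v)$ are in $\mathcal R$, which implies $(u,v)\in\mathcal R$. Conversely, $(u,v)\in\mathcal R$ forces $u=v$ by Lemma 7, and then the formula holds by reflexivity. This proves (2).

*Linking labels to colours.* Finally, put
$$\psi_2=\bigwedge_{\gamma,\gamma'}\Big(\mathrm{no}(aaK_\gamma)\oplus X\big(\mathrm{no}(bK_{\gamma'})\oplus X\,\mathrm{check}_{\gamma,\gamma'}\big)\Big).$$
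Let $T\models\psi_1$ be non-empty. The conjunct for $\gamma,\gamma'$ holds iff at least one of the following does:

- $T$ contains no $\langle aau\rangle$ with $\kappa(u)=\gamma$;
- $T$ contains no $\langle bbv\rangle$ with $\kappa(v)=\gamma'$;
- $T[4,\infty)\models\mathrm{check}_{\gamma,\gamma'}$.

If $T$ is a singleton, every conjunct holds. If $T=\{\langle aau\rangle,\langle bbv\rangle\}$, only the conjunct for $\kappa(u),\kappa(v)$ can fail. By (2), it holds iff $(u,v)\in\mathcal R$. Hence $\psi_1\wedge\psi_2$ defines $P_w$. Both this formula and $\varphi_w$ also hold in the empty team.

*Proof of 2.* Let $\psi$ be a TeamLTL(∼) formula, and take its basis $\Phi$ from Lemma 4. Every first-order property of $\langle u\rangle$ is a first-order property of $u$. So for some $r$, $u\equiv_r v$ implies $\mathrm{tp}(\langle u\rangle)=\mathrm{tp}(\langle v\rangle)$. Take $u,v$ from Lemma 8 for this $r$, and let
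$$S=\{\langle aau\rangle,\langle bbv\rangle\},\qquad S'=\{\langle aav\rangle,\langle bbu\rangle\}.$$
We have $(u,v)\in\mathcal R$ and $(v,u)\notin\mathcal R$, so $S\in P_w$ and $S'\notin P_w$. By Lemma 5 the two teams have the same shadow, and $\psi$ does not distinguish them.

Each team consists of two ultimately periodic traces with first letter $\{c\}$. It is therefore the trace set of a finite Kripke structure, formed by attaching two lassos to a common initial state. ∎

Write $\mathcal L\le\mathcal L'$ if every hyperproperty definable in $\mathcal L$ is definable in $\mathcal L'$.

**Corollary 1.** *Let $\mathrm{TeamLTL}\le\mathcal L\le\mathrm{TeamLTL}({\sim})$. It is $\Sigma^0_1$-hard to decide whether a safety sentence $\forall\pi\forall\pi'\alpha$ is expressible in $\mathcal L$. This holds over a fixed set of propositions, and also if equivalence is required only over finite Kripke structures.*

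*Proof.* By Theorem 2, under either notion of equivalence, $\varphi_w$ is expressible in $\mathcal L$ iff $M$ halts on $w$. ∎

The corollary covers the extensions of TeamLTL by Boolean disjunction, dependence and inclusion atoms, and subteam quantifiers, since all of these are definable in TeamLTL(∼) [14, 19]. In particular, it covers both logics for which a Kamp theorem is requested in [19].

**Corollary 2.** *Deciding whether a universal HyperLTL sentence is expressible in TeamLTL(∼) is $\Sigma^0_1$-complete.*

*Proof.* Hardness is Corollary 1. For the upper bound, let $\varphi=\forall\pi_1\cdots\forall\pi_k\,\alpha$. A formula $\psi$ agrees with $\varphi$ on the non-empty teams with at most $k$ traces iff $\psi^{(k)}$ is equivalent to
$$\bigwedge_{1\le i_1,\ldots,i_k\le k}\alpha(\pi_{i_1},\ldots,\pi_{i_k}).$$
This is decidable by (F1). By Lemma 2, it suffices to search for such a $\psi$. ∎

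**Corollary 3.** *There is no computable function $h$ such that every safety sentence $\varphi=\forall\pi\forall\pi'\alpha$ expressible in TeamLTL has an equivalent TeamLTL(∼) formula of length at most $h(|\varphi|)$.*

*Proof.* Suppose $h$ exists. Given $w$, test each of the finitely many formulas over AP of length at most $h(|\varphi_w|)$ for agreement with $\varphi_w$ on small teams, as in the previous proof. By Theorem 2, some test succeeds iff $M$ halts on $w$. This would decide the halting problem. ∎

## 6 Conclusion and Future Work

We have characterised the 2-coherent hyperproperties of synchronous TeamLTL(∼) as the shadow-aperiodic first-order ones. Unlike its counterpart for single traces, this condition is undecidable, already for safety sentences. The undecidability of expressibility extends to every logic between TeamLTL and TeamLTL(∼). We have not obtained a Kamp theorem for arbitrary hyperproperties, and we leave the following questions open.

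- Is there a pumping characterisation for $k$-coherent properties when $k\ge3$? Splitting then gives access to temporal properties of proper subteams with several traces.
- Which shadow-aperiodic 2-coherent properties are definable without Boolean negation?
- Is expressibility of universal HyperLTL sentences decidable for the asynchronous logic with Boolean negation studied in [11]?

## Appendix

**Proof of Lemma 1.** For each $I\subseteq\{1,\ldots,k\}$ we define a formula $\varphi^I$ expressing $\{t_i\mid i\in I\}\models\varphi$. A literal becomes the conjunction of its copies for $i\in I$. The translation commutes with $\wedge,X,G,U$ and turns ∼ into classical negation. Finally,
$$(\psi\vee\chi)^I=\bigvee_{I_1\cup I_2=I}(\psi^{I_1}\wedge\chi^{I_2}).$$
This is correct even when some traces coincide: covers of $I$ give covers of the team by taking images, and covers of the team give covers of $I$ by taking preimages. Put $\varphi^{(k)}=\varphi^{\{1,\ldots,k\}}$. ∎

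**Proof of Lemma 2.** One direction is trivial. For the other, the formula
$$\mathrm{one}=G\bigwedge_{p\in\mathrm{AP}}{\sim}\big(\mathrm{some}(p)\wedge\mathrm{some}(\neg p)\big)$$
says that the team has at most one trace. The disjunction $\mathrm{one}_k$ of $k$ copies of it says that there are at most $k$ traces. If $\psi$ agrees with a $k$-coherent property $P$ on the non-empty teams with at most $k$ traces, then
$${\sim}\big(\top\vee({\sim}\bot\wedge\mathrm{one}_k\wedge{\sim}\psi)\big)$$
says that all such subteams belong to $P$. Hence it defines $P$. ∎

**Proof of Lemma 3.** Let an $\mathrm{FO}(\le,E)$-sentence define $P$. The structure $\mathcal M_{\{u,v\}}$ consists of one copy of $\mathbb N$ if $u=v$, and of two copies otherwise. These cases are first-order definable in the word $(u,v)$. In each case, replace a quantifier by a finite disjunction or conjunction over the copies, followed by a quantifier over positions. The atoms then translate directly into $\mathrm{FO}[<]$.

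If $\{(u,v)\mid\{u,v\}\in P\}$ is first-order definable, (F1) gives an LTL formula $\alpha$ for it. By 2-coherence, $\forall\pi\forall\pi'\alpha$ defines $P$. Finally, every HyperLTL sentence translates into $\mathrm{FO}(\le,E)$ [7]. ∎

**Proof of Lemma 6.** For a team $\{u,v\}$, the type sequences of $u$ and $v$ form a lift of its shadow. On any trace, each formula $\alpha U\beta$ has infinitely many positions at which it is false or $\beta$ is true. So the lift can be cut into infinitely many pieces in which both paths are fair.

Conversely, let $s$ be consistent, and choose infinitely many disjoint fair factors of $s$. Cover $s$ by successive factors that overlap in one letter, using the chosen fair factors and, between them, factors of length two. Choose a lift of each piece, with both paths fair for the chosen factors.

A set of one or two types determines an ordered pair with those members up to exchange. Working from left to right, we can therefore exchange the paths of each lift when necessary so that consecutive lifts agree on their overlap. This gives a lift of $s$ in which each path has infinitely many disjoint fair factors.

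It remains to show that such a path $\tau_0\tau_1\cdots$ is the type sequence of a trace. This is the usual tableau argument [18]. Put $t(i)=\tau_i\cap\mathrm{AP}$. We show by induction on $\eta\in\Phi$ that $\eta\in\tau_i$ iff $t[i,\infty)\models\eta$.

The Boolean cases hold because each $\tau_i$ is the type of some trace. The case of $X$ follows from $\tau_i\to\tau_{i+1}$. That relation also gives
$$\alpha U\beta\in\tau_i\iff\beta\in\tau_i\ \text{ or }\ (\alpha\in\tau_i\text{ and }\alpha U\beta\in\tau_{i+1}).$$
If $t[i,\infty)\models\alpha U\beta$, backward induction from a witness gives $\alpha U\beta\in\tau_i$. If $\alpha U\beta\in\tau_i$, then $\alpha$ and $\alpha U\beta$ belong to every type from position $i$ up to, but excluding, the first one containing $\beta$. Such a type exists by fairness, so $t[i,\infty)\models\alpha U\beta$.

The two paths thus come from traces $u,v$, and $s=\mathrm{sh}_\Phi(\{u,v\})$. ∎
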